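# Making Gradients Small Entrywise: Optimal Deterministic Oracle Rates Beyond $1/K^4$

Claude

*Autonomous unpublished manuscript*

## Abstract

For composite convex problems with Euclidean smoothness and a Euclidean bound on the initial distance, the optimal rate on the squared Euclidean gradient norm is $\mathcal O(1/K^4)$. Stopping criteria, however, often test only the largest entry of the gradient. In this work, we reduce the squared maximum norm at rate $\mathcal O(1/K^5)$ under the same assumptions, with no logarithmic factor and no dependence on the dimension. For Lipschitz monotone inclusions and Euclidean nonexpansive maps, we obtain $\mathcal O(1/K^3)$ in place of Halpern's $\mathcal O(1/K^2)$. More generally, we find the rate for distance in $\ell_p$ and residual in $\ell_q$ whenever $1\le p\le2\le q\le\infty$, with matching lower bounds for deterministic methods in dimension at least $2K+2$. For arbitrary norms, we give upper bounds in terms of Gaussian widths. All rates count oracle calls only, and our methods compute centroids between calls.

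## 1 Introduction

Following Nesterov's 2012 note [23], the problem of making gradients small has produced a series of accelerated methods. Among them, FISTA+FISTA-G of Lee, Park, and Ryu [14] attains the rate $\mathcal O(1/K^4)$ on the squared gradient norm in the prox-grad setup. This matches a classical lower bound [22], but that bound concerns the Euclidean norm. It leaves open how many iterations are needed to make every *entry* of the gradient small.

In this work, we show that the entrywise problem is polynomially easier, and we determine its deterministic oracle complexity in high dimension up to an absolute constant. The same speedup holds for monotone inclusions and fixed-point problems.

Our starting point is the parallel structure of [14]. There, each query lies between the previous prox-grad point and an auxiliary point $z_k$, and $z_k$ moves parallel to the gradient. We keep the first property and replace the second: our auxiliary point is the centroid of a measure with exponential tails.

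### 1.1 Preliminaries and notations

Write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$, $\mathbb B$ for its unit ball, and $s\circ a$ for the entrywise product. Smoothness, Lipschitz continuity, and nonexpansiveness always refer to the Euclidean norm. The letter $C$ denotes absolute constants. For differentiable convex $\Psi$, let
$$D_\Psi(y,x)=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle .$$
A compact convex set $P$ has support function $h_P(u)=\max_{v\in P}\langle u,v\rangle$ and Gaussian width $w(P)=\mathbb E\,h_P(\xi)$, where $\xi\sim\mathcal N(0,I)$.

We consider two problems. The *prox-grad setup* is
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=f(x)+g(x),\tag{P}$$
with $f$ convex and $L$-smooth and $g$ closed, convex, and proper. Its infimum is $F_\star$. The *monotone setup* is
$$\text{find }x\text{ with }0\in A(x):=G(x)+B(x),\tag{M}$$
with $G\colon\mathbb R^d\to\mathbb R^d$ monotone and $L$-Lipschitz and $B$ maximal monotone. For (P), we write $G=\nabla f$, $B=\partial g$, and $A=\partial F$. Set
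$$\alpha=2\ \text{ for (P)},\qquad \alpha=1\ \text{ for (M)}.$$

A *step* at $y$ computes
$$y^\oplus=\left(I+\tfrac1{2L}B\right)^{-1}\left(y-\tfrac1{2L}G(y)\right),\qquad \tilde A(y)=2L(y-y^\oplus)+G(y^\oplus)-G(y)\in A(y^\oplus).$$
For (P), it also computes $F(y^\oplus)$. We count steps and do not charge for other computation.

Finally, define
$$\varphi(t)=|t|-\log(1+|t|),$$
which is quadratic near $0$ and grows linearly at infinity.

### 1.2 Prior works

For the squared Euclidean gradient norm, OGM-G [10] has rate $\mathcal O((f(x_0)-f_\star)/K^2)$. Running it after Nesterov's method gives $\mathcal O(\|x_0-x_\star\|^2/K^4)$ [24]. FISTA-G carries both results to the prox-grad setup [14], and the exact constants among fixed-step methods are now known in the smooth case [32]. For monotone and fixed-point problems, Halpern-type methods reduce the squared residual at the optimal rate $\mathcal O(1/K^2)$ [5, 16, 26, 31].

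Small gradients in non-Euclidean norms are studied in [6, 11, 27]. There, the gradient is measured in the dual of the norm that defines smoothness. Our speedup comes from a mismatch between these two norms.

For *function values*, mismatched norms were the subject of an open problem of Guzmán [8]. It was resolved in 2026, up to logarithmic factors, in [4, 17, 19, 20]. In particular, a level method centered at Steiner points minimizes a smooth convex function over the $\ell_1$ ball at rate $\tilde{\mathcal O}(1/K^3)$. These works are the closest to ours, and we take from them the idea of using a geometric center as the auxiliary point. For matrix games, Karmarkar, O'Carroll, and Sidford [9] need $\tilde{\mathcal O}(\varepsilon^{-2/3})$ products with a matrix and its transpose. This is the exponent that we obtain for the maximum norm in (M), where the operator may be nonlinear.

We also borrow several older tools:

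- The center-of-gravity method is due to Levin [15] and Newman [25]. Centroids of log-concave posteriors appear in learning theory [7].
- Our step is Tseng's [28], and our inner loop is a variant of the accelerated level method [12].
- Repeated regularization is due to Allen-Zhu [2], and its use to remove logarithms is due to Lan, Ouyang, and Zhang [13].
- Lemma 1 is Spencer's entropy argument [29].
- The regularizer of Section 4 uses Gaussian smoothing of a support function, as in [1].

### 1.3 Contribution

The main contribution is the method COG-G (center of gravity, for reducing gradients) and a proof that its rates are optimal among deterministic methods in high dimension. The table lists rates on the *squared* residual. To the best of our knowledge, the last column is new.

| Setup | Initial bound | Euclidean residual (known) | Maximum-norm residual |
|---|---|---|---|
| (P) | function value | $\Theta(1/K^2)$ | $\Theta(1/K^3)$ |
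| (P) | Euclidean distance | $\Theta(1/K^4)$ | $\Theta(1/K^5)$ |
| (M) | Euclidean distance | $\Theta(1/K^2)$ | $\Theta(1/K^3)$ |

If the distance is bounded in $\ell_1$, as in compressed sensing, each rate in the last two rows gains another factor $1/K$. The second contribution is an upper bound for arbitrary norms, which is sharp for the spectral norm of $k\times k$ matrices when $k\le K\le k^2/2-1$.

## 2 Making gradients small at rate $\mathcal O(1/K^5)$ in the maximum norm

In this section, we state COG-G and its guarantees. The method calls a subroutine COG, whose geometry is explained in Section 3.

We first note why a new kind of method is needed. Call a method *equivariant* if applying an orthogonal map about $x_0$ to the problem applies the same map to the output. FISTA+FISTA-G and Halpern's iteration are equivariant.

**Observation 1.** *Over problems with $\|x_0-x_\star\|\le R$, an equivariant method has the same worst-case residual in the maximum norm as in the Euclidean norm.*

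Indeed, any instance can be rotated so that the final residual lies on a coordinate axis.

### 2.1 Accelerated entrywise rates with COG-G

Fix $\delta=2^{-10}$ and $\eta=\delta^2/128$. The input of the method is an operator $A$ with constant $L$, a center $c$, a resolution $\tau>0$, an integer $n\ge1$, and levels $\kappa\in\mathbb Z_{\ge0}^d$. These define
$$s_i=2^{\kappa_i}\tau,\qquad \Phi(x)=\sum_{i=1}^d\varphi\left(\frac{x_i-c_i}{s_i}\right),\qquad X=\{x:\Phi(x)\le n\},\qquad\gamma=\frac{L\tau^2}{n^\alpha}.\tag{1}$$
We call the input *valid* if $A$ has a zero in $X$. The method (**COG-G**) is recursive:

1. If $n=1$ and $\kappa=0$, return $(c^\oplus,\tilde A(c))$.
2. Let $A'=A+\gamma\nabla\Phi$. Use COG to find $c'\in X$ such that $D_\Phi(\hat x,c')\le\eta n$ for some zero $\hat x$ of $A'$.
3. Let $\zeta_i=(c_i'-c_i)/s_i$, and let $b_i$ be the least nonnegative integer with $1+|\zeta_i|\le 2^{b_i+2}$. Set $\kappa_i'=(\kappa_i+b_i-1)_+$.
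4. Let $(x,a')$ be the output on the input $(A',2L,c',\delta\tau,\lceil n/2\rceil,\kappa')$. Return $(x,\,a'-\gamma\nabla\Phi(x))$.

The term $\gamma\nabla\Phi$ is $L$-Lipschitz and is added to $G$. For (P), this means adding $\gamma\Phi$ to $f$. The initial input is $(A,L,x_0,\tau,K,0)$.

**Theorem 1.** *Consider (P) or (M), and let $K\ge1$ be an integer. Suppose a solution $x_\star$ satisfies $\sum_i\varphi((x_\star-x_0)_i/\tau)\le K$. Then COG-G takes at most $CK$ steps and returns $x$ and $a\in A(x)$ with*
$$\|a\|_q\le 12L\tau K^{1/q-\alpha}\qquad\text{for all }q\in[2,\infty].$$
*In particular, if $\|x_0-x_\star\|_p\le R$ with $p\in[1,2]$, the choice $\tau=RK^{-1/p}$ gives*
$$\|a\|_q\le\frac{12LR}{K^{\alpha+1/p-1/q}}.$$

*Proof outline.* Since $|\varphi'|\le1$, the regularizer changes each entry of the residual by at most $\gamma/\tau$. These changes decrease geometrically along the recursion.

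The price is that $\Phi$ has little curvature in coordinates that move far, so COG locates those coordinates poorly. Step 3 records this uncertainty in $\kappa$. One stage then costs $C(n+\sum_i\kappa_i^2)$ steps. Few coordinates can move far, and the total cost is $\mathcal O(K)$. ∎

The full proof is in Appendix C. For (P) with $p=2$ and $q=\infty$, Theorem 1 reads
$$\min_{a\in\partial F(x)}\|a\|_\infty^2\le\frac{144L^2R^2}{K^5},$$
and the same output retains the optimal Euclidean rate. There is also a counterpart of the FISTA-G bound, which needs no minimizer.

**Corollary 1.** *Consider (P) with a known bound $F(x_0)-F_\star\le\Delta_0$. In $CK$ steps, one can find $x$ and $a\in\partial F(x)$ with*
$$\|a\|_\infty^2\le\frac{625L\Delta_0}{K^3}.$$

Taking $G=I-T$, $B=0$, and $L=2$ in Theorem 1 gives the following.

**Corollary 2.** *Let $T\colon\mathbb R^d\to\mathbb R^d$ be nonexpansive, with a fixed point within a known Euclidean distance $R$ of $x_0$. With $CK$ evaluations of $T$, one can find $x$ with*
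$$\|x-Tx\|_\infty\le\frac{24R}{K^{3/2}}.$$

If a tolerance $\varepsilon$ is given, neither $R$ nor $p$ needs to be known. For $K=1,2,4,\dots$, run COG-G with $\tau=\varepsilon K^\alpha/(12L)$, and abort any run that exceeds the step bound of Theorem 1. Stop when $\|a\|_\infty\le\varepsilon$. For every $p\in[1,2]$, this takes at most
$$C\left(1+\left(L\|x_0-x_\star\|_p/\varepsilon\right)^{1/(\alpha+1/p)}\right)$$
steps.

### 2.2 Matching lower bounds

**Theorem 2.** *Let $d\ge2K+2$, $R>0$, and $1\le p\le2\le q\le\infty$. Consider (P) or (M) with $B=0$. For every deterministic method that evaluates $G$, and $f$ in the case of (P), at $K$ points, there is an instance with affine $G$ and $\|x_0-x_\star\|_p\le R$ on which the output $x$ satisfies*
$$\|G(x)\|_q\ge\frac{LR}{(2K+2)^{\alpha+1/p-1/q}}.$$
*For (M), the map $I-\frac2LG$ can be taken nonexpansive. For (P) and any $\Delta_0>0$, there is also an instance with $F(x_0)-F_\star\le\Delta_0$ and*
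$$\|G(x)\|_\infty^2\ge \frac{L\Delta_0}{4(K+1)^3}.$$

The proof, in Appendix C, places the classical hard instances [22] in $2K+2$ coordinates. Thus the rates of Theorem 1 and its two corollaries are optimal up to absolute constants.

## 3 Centroid structure of acceleration

In this section, we construct COG. We first describe the auxiliary points and then couple them with prox-grad steps. The proofs are in Appendix B.

### 3.1 Centroids and margins

Let $\nu$ be a probability measure with a positive log-concave density. Given directions $a_1,\dots,a_{t-1}$, let $z_t$ be the centroid of $\nu$ restricted to
$$\{x:\langle a_k,x-z_k\rangle\le0\ \text{ for all }k<t\}.$$
We say that $\nu$ *clears $X$ with margin $m$ in $N$ rounds* if, for all $a_1,\dots,a_N$ and every $u\in X$,
$$\langle a_t,z_t-u\rangle\le m\|a_t\|\quad\text{for some }t\le N.\tag{2}$$

Each cut removes a constant fraction of the remaining mass. The classical analysis compares what remains with a small ball around $u$, and this costs a factor $d$. However, if (2) fails, a whole intersection of $N$ slabs around $u$ survives. Such a set has large measure in every dimension.

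**Lemma 1.** *Let $\xi$ have an even log-concave density, with $\mathbb E|\langle e,\xi\rangle|\le m/30$ for all unit vectors $e$. For any unit vectors $e_1,\dots,e_N$,*
$$\mathbb P\big(|\langle e_t,\xi\rangle|\le m\ \text{ for all }t\le N\big)\ge e^{-N/5}.$$

It remains to bound the mass lost by translating the slabs to $u$. For a product measure with exponential tails, the logarithm of this loss is quadratic in the small coordinates of the translation and only linear in the large ones.

**Lemma 2.** *Let $\varrho=m/60$. In each of the following cases, some $\nu$ clears $X$ with margin $m$ in $\lfloor4H\rfloor+1$ rounds.*

*(a) $X$ is compact, $c\in\mathbb R^d$, $r_i\ge\varrho$ for all $i$, and*
$$H=3\max_{u\in X}\sum_i\varphi\left(\frac{u_i-c_i}{r_i}\right)+\sum_i\log\frac{r_i}{\varrho}.$$

*(b) $X=R\mathbb B+P$ with $P$ compact and convex, and*
$$H=\frac{R^2}{2\varrho^2}+\frac{w(P)}{\varrho}.$$

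### 3.2 Coupling centroids with prox-grad steps

The method (**COG**) takes a compact convex set $X$, a margin $m$, an integer $n\ge1$, and a differentiable convex function $\Psi$. Set
$$\Delta=Lm^2n^{1-\alpha},$$
and let $J$ be the least nonnegative integer with $32^J\Delta\ge L\operatorname{diam}(X)^2$. For $0\le j\le J$, let $\nu_j$ clear $X$ with margin $4^jm$ in $N_j\ge1$ rounds.

**Monotone setup.** Using the centroids of $\nu_0$, compute $x_t=z_t^\oplus$ and $a_t=\tilde A(z_t)$ for $t=1,\dots,N_0$. Define
$$E_t(u)=\langle a_t,x_t-u\rangle.$$

**Prox-grad setup.** Start from $\bar x=y^\oplus$ for some $y\in X$, and run phases $j=J,J-1,\dots,0$. Phase $j$ starts a fresh sequence of centroids of $\nu_j$ and uses $\Delta_j=32^j\Delta$ and $\beta_j=\min\{1,2^{j-1}/n\}$. With $z_t$ the current centroid, take a step at
$$y=(1-\beta_j)\bar x+\beta_jz_t.$$

- If $F(y^\oplus)\le F(\bar x)-\beta_j\Delta_j/2$, replace $\bar x$ by $y^\oplus$ and keep $z_t$.
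- Otherwise, keep $\bar x$, record $x_t=y^\oplus$ and $a_t=\tilde A(y)$, and pass to $z_{t+1}$.

The phase ends after $N_j$ records. With the records of phase $0$ and the final $\bar x$, define
$$E_t(u)=\langle a_t,x_t-u\rangle+F(\bar x)-F(x_t).$$

**Output.** In both setups, choose a probability vector $\lambda$ minimizing $\max_{u\in X}\sum_t\lambda_tE_t(u)$, and return
$$c'\in\operatorname*{arg\,min}_{u\in X}\sum_t\lambda_tD_\Psi(u,x_t).$$

In the prox-grad setup, the segment from $y$ to $(1-\beta_j)\bar x+\beta_ju$ is parallel to the segment from $z_t$ to $u$ and is $\beta_j$ times as long. The margin therefore shrinks by the factor $\beta_j$ before smoothness is used. This is the source of the acceleration.

**Lemma 3.** *Suppose $A$ has a zero $\hat x\in X$. For (M), suppose $A-\nabla\Psi$ is monotone. For (P), suppose $F-\Psi$ is convex. Then COG takes at most $C(n+\sum_{j=0}^JN_j)$ steps, and*
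$$D_\Psi(\hat x,c')\le\Delta.$$
*For (P), we also have $F(\bar x)-F_\star\le\Delta$.*

**Lemma 4.** *For the set $X$ in (1) and $m=\tau\sqrt{\eta/2}$, the measures $\nu_j$ can be chosen so that*
$$\sum_{j=0}^JN_j\le C\Big(n+\sum_i\kappa_i^2\Big).$$

Taking $\Psi=0$, $c=x_0$, $\kappa=0$, $n=K$, and $\tau=RK^{-1/p}$ in these two lemmas gives a by-product.

**Corollary 3.** *Consider (P) with a known bound $\|x_0-x_\star\|_p\le R$, where $p\in[1,2]$. In $CK$ steps, COG finds $\bar x$ with*
$$F(\bar x)-F_\star\le \frac{LR^2}{K^{1+2/p}}.$$

This exponent is known [17, 19]. The bound here has no logarithmic factor, although COG may evaluate $\nabla f$ outside the domain of $g$.

## 4 Other generalizations

Lemma 2(b) lets us leave the coordinate structure behind. Let $\|\cdot\|_{\rm in}$ and $\|\cdot\|_{\rm out}$ be arbitrary norms. Let $w_{\rm in}$ be the Gaussian width of the unit ball of $\|\cdot\|_{\rm in}$, and let $w_{\rm out}=\mathbb E\|\xi\|_{\rm out}$ for $\xi\sim\mathcal N(0,I)$.

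**Theorem 3.** *Consider (P) or (M) with a solution $x_\star$. In each case below, a deterministic method that knows $L$, $R$, and the norms takes at most $CK$ steps and returns $x$ and $a\in A(x)$ with*
$$\|a\|_{\rm out}\le\frac{21\,LR\,w_{\rm out}}{K^{\alpha+1/2}}\qquad\text{if }\|x_0-x_\star\|\le R,$$
$$\|a\|_{\rm out}\le\frac{84\,LR\,w_{\rm in}w_{\rm out}}{K^{\alpha+1}}\qquad\text{if }\|x_0-x_\star\|_{\rm in}\le R.$$

The proof, in Appendix D, replaces $\Phi$ by a regularizer whose Bregman balls lie in the sum of a small Euclidean ball and a set of small Gaussian width.

For the spectral norm on $k\times k$ matrices, $w_{\rm out}\le2\sqrt k$. A bound on the Frobenius distance therefore gives the rate $LR\sqrt k/K^{\alpha+1/2}$. Appendix D shows that this is optimal among deterministic methods for $k\le K\le k^2/2-1$. Theorem 3 is not sharp for every norm: for the maximum norm, it loses a factor $\sqrt{\log d}$ against Theorem 1.

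## 5 Conclusion

We showed that small entries are polynomially cheaper than a small Euclidean residual, both in the prox-grad setup and in the monotone setup. The mechanism is to choose the auxiliary point of an accelerated method as the centroid of a measure with exponential tails.

Our results concern oracle complexity, and the constant $C$ is large. Centroids can be approximated by sampling [3, 18], but we have not analyzed the running time of such an implementation. It is open whether these rates can be reached with $\mathcal O(d)$ arithmetic per step. We also do not prove lower bounds for randomized methods.

## A Preliminary inequalities

We use three published facts. In the first two, $\nu$ is a probability measure with a log-concave density.

- **Grünbaum's inequality** [18]. Every closed half-space that contains the centroid of $\nu$ has measure at least $1/e$.
- **Prékopa–Leindler inequality.** For convex sets $S$ and $S'$, we have $\nu(\frac12S+\frac12S')\ge\sqrt{\nu(S)\nu(S')}$.
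- **McMullen's inequality** [21, 30]. For compact convex $P\subset\mathbb R^d$ and $\varrho>0$,
$$\int e^{-\operatorname{dist}(x,P)^2/(2\varrho^2)}\,dx\le(2\pi\varrho^2)^{d/2}\,e^{w(P)/\varrho}.$$

**Lemma 5.** *Let $a=\tilde A(y)$. Then*
$$\langle a,y-y^\oplus\rangle\ge\frac{\|a\|^2}{4L}.\tag{3}$$
*For any solution $x_\star$, we have $\|a\|\le4L\|y-x_\star\|$. For (P), also $F(y^\oplus)-F_\star\le L\|y-x_\star\|^2$.*

*Proof.* Expanding $\|a-2L(y-y^\oplus)\|^2\le L^2\|y-y^\oplus\|^2$ gives (3). By monotonicity,
$$0\le\langle a,y^\oplus-x_\star\rangle\le\|a\|\|y-x_\star\|-\frac{\|a\|^2}{4L}\le L\|y-x_\star\|^2.$$
This bounds $\|a\|$. For (P), use $F(y^\oplus)-F_\star\le\langle a,y^\oplus-x_\star\rangle$. ∎

**Lemma 6.** *Let $\Psi$ be convex, smooth, and coercive, and let $0\in A(x_\star)$. Then $A+\nabla\Psi$ has a zero $\hat x$ with $\Psi(\hat x)\le\Psi(x_\star)$.*

*Proof.* For $\epsilon>0$, Minty's theorem gives $x_\epsilon$ with $-\nabla\Psi(x_\epsilon)-\epsilon(x_\epsilon-x_\star)\in A(x_\epsilon)$. Monotonicity gives $\langle\nabla\Psi(x_\epsilon),x_\epsilon-x_\star\rangle\le0$, so $\Psi(x_\epsilon)\le\Psi(x_\star)$. Hence the points $x_\epsilon$ are bounded. The graph of $A$ is closed, so any cluster point as $\epsilon\to0$ has the required properties. ∎

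**Lemma 7.** *The function $\varphi$ is even, convex, and $1$-smooth, and it satisfies:*

1. *$|\varphi'|\le1$ and $(\varphi')^2\le2\varphi$.*
2. *$\frac13\min\{|t|,t^2/2\}\le\varphi(t)\le|t|^p$ for $p\in[1,2]$.*
3. *$\varphi(Mt)\le M^2\varphi(t)$ and $\varphi(t/M)\le\varphi(t)/M$ for $M\ge1$.*
4. *If $\sum_i\varphi(t_i)\le n$ and $n\ge1$, then $\|t\|\le3n$.*
5. *$D_\varphi(t,\zeta)\ge\varphi\big((t-\zeta)/(1+|\zeta|)\big)$.*
6. *$vt\le\frac12\varphi(t)+2v^2$ whenever $|v|\le1/4$.*

*Proof.* We have $\varphi(t)=\int_0^{|t|}\frac u{1+u}\,du$ and $\varphi''(t)=(1+|t|)^{-2}$. The integral gives item 3 and
$$\frac{t^2}{2(1+|t|)}\le\varphi(t)\le\min\{|t|,t^2/2\}.$$
Items 1 and 2 follow, and so does $|t|\le2\varphi(t)+1$. In item 4, we therefore have $\|t\|^2\le2(2n+2)n\le9n^2$.

In item 5, both sides and their derivatives in $t$ vanish at $t=\zeta$. Their second derivatives satisfy $(1+|t|)^{-2}\ge(1+|\zeta|+|t-\zeta|)^{-2}$.

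For item 6, the conjugate $\varphi^*(u)=-|u|-\log(1-|u|)$ is at most $u^2$ when $|u|\le1/2$. Apply the Fenchel–Young inequality with $u=2v$. ∎

## B Omitted proofs of Section 3

**Proof of Lemma 1.** Let $Z_t$ be the integer nearest to $\langle e_t,\xi\rangle/(2m)$. Then $|Z_t|\le|\langle e_t,\xi\rangle|/m$, so $\mathbb E|Z_t|\le1/30$. Compare the law of $Z_t$ with the distribution proportional to $e^{-3|k|}$ on $\mathbb Z$. By Gibbs' inequality, the entropy of $Z_t$ is at most
$$3\,\mathbb E|Z_t|+\log\frac{1+e^{-3}}{1-e^{-3}}\le\frac15.$$
Thus $(Z_1,\dots,Z_N)$ has entropy at most $N/5$, and some value $(k_1,\dots,k_N)$ has probability at least $e^{-N/5}$. The convex set
$$S=\{x:|\langle e_t,x\rangle-2mk_t|\le m\text{ for all }t\}$$
has at least this probability, and so does $-S$. Every point $x$ of $\frac12S+\frac12(-S)$ satisfies $|\langle e_t,x\rangle|\le m$ for all $t$. The Prékopa–Leindler inequality completes the proof. ∎

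**Proof of Lemma 2.** In case (a), let $\nu$ have density
$$\prod_i\frac1{\pi r_i\cosh((x_i-c_i)/r_i)}.$$
In case (b), let its density be proportional to $\exp(-\operatorname{dist}(x,P)^2/(2\varrho^2))$. Both densities are log-concave.

Suppose (2) fails for some $u\in X$ after $N$ rounds. Then every $a_t$ is nonzero. Let
$$Q=\{x:|\langle a_t,x\rangle|\le m\|a_t\|\text{ for all }t\le N\}.$$
The set $u+Q$ survives all cuts, so Grünbaum's inequality gives
$$\nu(u+Q)\le(1-1/e)^N\le e^{-9N/20}.$$
We show that $\nu(u+Q)\ge e^{-H-N/5}$. This forces $N\le4H$ and proves the lemma.

For any even function $V$ and any vector $v$, symmetry of $Q$ and the AM–GM inequality give
$$\int_Qe^{-V(x+v)}dx\ge\int_Qe^{-\frac12V(x+v)-\frac12V(x-v)}dx.\tag{4}$$

*(a)* The first and second derivatives of $\log\cosh$ are bounded by $1$. Hence
$$\tfrac12\log\cosh(x+t)+\tfrac12\log\cosh(x-t)-\log\cosh x\le\min\{|t|,t^2/2\}\le3\varphi(t).$$
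By (4),
$$\nu(u+Q)\ge e^{-3\sum_i\varphi((u_i-c_i)/r_i)}\,\nu(c+Q).$$
Let $\xi$ have independent coordinates with density $1/(\pi\varrho\cosh(x/\varrho))$. Since $r_i\ge\varrho$, comparing densities gives
$$\nu(c+Q)\ge\mathbb P(\xi\in Q)\prod_i\frac{\varrho}{r_i}.$$
The covariance of $\xi$ is $(\pi\varrho/2)^2I$, and $\pi\varrho/2\le m/30$. Lemma 1 gives $\mathbb P(\xi\in Q)\ge e^{-N/5}$.

*(b)* Write $u=v+v'$ with $\|v\|\le R$ and $v'\in P$. By McMullen's inequality, the density of $\nu$ is at least $e^{-w(P)/\varrho}$ times that of $\mathcal N(v',\varrho^2I)$. For $\xi\sim\mathcal N(0,\varrho^2I)$, inequality (4) and Lemma 1 give
$$\nu(u+Q)\ge e^{-w(P)/\varrho}\,\mathbb P(\xi\in v+Q)\ge e^{-H}\,\mathbb P(\xi\in Q)\ge e^{-H-N/5}.\qquad∎$$

**Proof of Lemma 3.** We first prove, in both setups, that
$$\min_tE_t(u)\le\Delta\ \text{ for all }u\in X,\qquad E_t(\hat x)\ge D_\Psi(\hat x,x_t)\ \text{ for all }t.\tag{5}$$

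*Monotone setup.* Given $u\in X$, choose $t$ as in (2). By (3),
$$E_t(u)\le m\|a_t\|-\frac{\|a_t\|^2}{4L}\le Lm^2=\Delta.$$
Monotonicity of $A-\nabla\Psi$ gives
$$E_t(\hat x)\ge\langle\nabla\Psi(x_t)-\nabla\Psi(\hat x),x_t-\hat x\rangle\ge D_\Psi(\hat x,x_t).$$
The method takes $N_0$ steps.

*Prox-grad setup.* Fix a phase $j$, and write $\beta=\beta_j$ and $m_j=4^jm$. The choice of $\beta$ gives $L\beta m_j^2\le\Delta_j/2$. Each record defines the affine minorant $F_t(u)=F(x_t)+\langle a_t,u-x_t\rangle$ of $F$.

Given $u\in X$, choose a record $t$ with $\langle a_t,z_t-u\rangle\le m_j\|a_t\|$. Let $\bar x$ and $y$ be the points in use when it was recorded. Then
$$\begin{aligned}
(1-\beta)F(\bar x)+\beta F_t(u)&\ge(1-\beta)F_t(\bar x)+\beta F_t(u)\\
&=F(x_t)+\langle a_t,y-x_t\rangle-\beta\langle a_t,z_t-u\rangle\\
&\ge F(x_t)+\frac{\|a_t\|^2}{4L}-\beta m_j\|a_t\|\\
&\ge F(x_t)-L\beta^2m_j^2\\
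&\ge F(\bar x)-\beta\Delta_j.
\end{aligned}$$
The third line uses (3), and the last uses the failure of the descent test. Hence $F_t(u)\ge F(\bar x)-\Delta_j$. Since $F(\bar x)$ never increases, this remains true at the end of the phase.

For $j=0$, this is the first part of (5). Taking $u=\hat x$ shows that phase $j$ ends with $F(\bar x)-F_\star\le\Delta_j$.

By this bound, and by Lemma 5 for the first phase, phase $j$ starts with a gap of at most $32\Delta_j$. It therefore replaces $\bar x$ at most $64/\beta_j\le64(1+2^{1-j}n)$ times. Summing over $j$ and adding the records gives the step bound.

Finally, convexity of $F-\Psi$ gives
$$F(\bar x)\ge F(\hat x)\ge F_t(\hat x)+D_\Psi(\hat x,x_t),$$
which is the second part of (5).

*The output.* Each $E_t$ is affine and $X$ is compact and convex. By the minimax theorem and (5), the chosen weights satisfy $\sum_t\lambda_tE_t\le\Delta$ on $X$. Let $W(u)=\sum_t\lambda_tD_\Psi(u,x_t)$. Then $W(\hat x)\le\Delta$.

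The function $W$ is nonnegative, differs from $\Psi$ by an affine function, and is minimized over $X$ at $c'$. Therefore
$$\Delta\ge W(\hat x)=W(c')+\langle\nabla W(c'),\hat x-c'\rangle+D_\Psi(\hat x,c')\ge D_\Psi(\hat x,c').\qquad∎$$

**Proof of Lemma 4.** Let $\sigma=m/(60\tau)$, which is an absolute constant less than $1$. For the margin $4^jm$, apply Lemma 2(a) with
$$\varrho=4^j\sigma\tau,\qquad r_i=2^{(\kappa_i-j)_+}\varrho\ \ge\ 2^j\sigma s_i.$$
By Lemma 7(3), every $u\in X$ satisfies $\sum_i\varphi((u_i-c_i)/r_i)\le\sigma^{-2}2^{-j}n$. Hence
$$N_j\le C\Big(1+2^{-j}n+\sum_i(\kappa_i-j)_+\Big).$$
By Lemma 7(4), $\operatorname{diam}(X)\le6n\max_is_i$, so $J\le C(1+\log n+\max_i\kappa_i)$. Sum over $j$ and use $\sum_{j\ge0}(\kappa_i-j)_+\le\kappa_i^2$. ∎

## C Omitted proofs of Section 2

### C.1 Proof of Theorem 1

**Every input is valid.** The initial input is valid by assumption. Consider a valid input on which the method does not stop in step 1. By Lemma 6, $A'$ has a zero $\hat x\in X$.

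Run COG on $A'$ with constant $2L$, with $\Psi=\gamma\Phi$, and with $m=\tau\sqrt{\eta/2}$. Then $\Delta=2Lm^2n^{1-\alpha}=\eta\gamma n$. By Lemmas 3 and 4, this carries out step 2 in at most
$$C\Big(n+\sum_i\kappa_i^2\Big)\tag{6}$$
steps. The new scales $s_i'=2^{\kappa_i'}\delta\tau$ satisfy
$$s_i'\ge\delta\,2^{b_i-1}s_i\ge\max\left\{\frac{\delta s_i}2,\ \frac{\delta s_i(1+|\zeta_i|)}8\right\}.\tag{7}$$
By items 3 and 5 of Lemma 7,
$$\sum_i\varphi\left(\frac{\hat x_i-c_i'}{s_i'}\right)\le\frac{64}{\delta^2}\sum_i\varphi\left(\frac{\hat x_i-c_i'}{s_i(1+|\zeta_i|)}\right)\le\frac{64}{\delta^2}D_\Phi(\hat x,c')\le\frac n2.$$
So the next input is valid.

**The method takes $\mathcal O(K)$ steps.** If $b_i\ge1$, then $|\zeta_i|>2^{b_i+1}-1\ge3$. Lemma 7(2) then gives $\varphi(\zeta_i)\ge2^{b_i}/3\ge b_i^3/12$. Since $c'\in X$,
$$\sum_ib_i^3\le12n.\tag{8}$$
If $n=1$, Lemma 7(4) gives $|\zeta_i|\le3$, so $b=0$. From then on, every positive level drops by one at each stage. Hence the recursion terminates.

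Index the stages by $k$. While $n^{(k)}\ge2$, we have $n^{(k+1)}\le\frac23n^{(k)}$. Let $\bar b=\sum_kb^{(k)}$. By (8) and the triangle inequality in $\ell_3$,
$$\|\bar b\|_3\le\sum_{k:\,n^{(k)}\ge2}\big(12n^{(k)}\big)^{1/3}\le CK^{1/3}.$$
The levels start at zero and satisfy
$$\kappa_i^{(k+1)}\le\kappa_i^{(k)}+b_i^{(k)}-\mathbf 1\big\{\kappa_i^{(k+1)}>0\big\}.$$
Thus $\kappa_i^{(k)}$ never exceeds $\bar b_i$ and is positive for at most $\bar b_i$ values of $k$. It follows that
$$\sum_k\sum_i\big(\kappa_i^{(k)}\big)^2\le\sum_i\bar b_i^3\le CK.$$
The values $n^{(k)}\ge2$ sum to at most $3K$. At a nonfinal stage with $n=1$, we have $n\le\sum_i\kappa_i^2$. So the costs (6) sum to at most $CK$.

**The residual is small.** Write $\|v\|_{[n]}=\max\{\|v\|_\infty,\|v\|/\sqrt n\}$. We prove, by induction from the last stage backward, that each stage returns $a\in A(x)$ with
$$\|s\circ a\|_{[n]}\le12\gamma.\tag{9}$$
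Let $x_\star\in X$ be a zero of the operator $A$ of the stage under consideration.

At the last stage, $\|c-x_\star\|\le3\tau$ by Lemma 7(4). Lemma 5 gives $\|a\|\le12L\tau$, which is (9).

At any other stage, the parameters of the next stage satisfy $n/2\le n'\le n$ and
$$\gamma'=\frac{2L\delta^2\tau^2}{(n')^\alpha}\le8\delta^2\gamma.$$
Set $v=s\circ a'/\gamma$. By (7) and the induction hypothesis,
$$\|v\|_{[n]}\le\frac2\delta\cdot\frac{12\gamma'}{\gamma}\le192\delta\le\frac14.$$
The vector $a=a'-\gamma\nabla\Phi(x)$ lies in $A(x)$, so $\langle a,x-x_\star\rangle\ge0$. Write $x-x_\star=(x-c)-(x_\star-c)$ and apply Lemma 7(6) to each part. This gives
$$\Phi(x)-\Phi(x_\star)\le\langle\nabla\Phi(x),x-x_\star\rangle\le\frac{\langle a',x-x_\star\rangle}\gamma\le\frac{\Phi(x)+\Phi(x_\star)}2+4\|v\|^2.$$
Since $\Phi(x_\star)\le n$ and $\|v\|^2\le n/16$, we get $\Phi(x)\le7n/2$. Lemma 7(1) now gives $\|s\circ\nabla\Phi(x)\|_{[n]}\le\sqrt7$. Hence $\|s\circ a\|_{[n]}\le(\frac14+\sqrt7)\gamma$, which proves (9).

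At the first stage, (9) reads
$$\|a\|_\infty\le12L\tau K^{-\alpha},\qquad\|a\|\le12L\tau K^{1/2-\alpha}.$$
The inequality $\|a\|_q\le\|a\|^{2/q}\|a\|_\infty^{1-2/q}$ gives the first claim. By Lemma 7(2), the choice $\tau=RK^{-1/p}$ satisfies the hypothesis, which gives the second. ∎

### C.2 Proof of Corollary 1

We may assume $\Delta_0>0$. Let
$$\tau=\sqrt{K\Delta_0/L},\qquad\gamma=\Delta_0/K=L\tau^2/K^2,\qquad\Phi(x)=\sum_i\varphi\big((x-x_0)_i/\tau\big).$$
The function $F+\gamma\Phi$ is closed and coercive, so it has a minimizer $\hat x$. Comparing with $x_0$ gives $\gamma\Phi(\hat x)\le\Delta_0$, that is, $\Phi(\hat x)\le K$.

Apply Theorem 1 to $F+\gamma\Phi$ with constant $2L$. It returns $x$ and $a'$ with $\|a'\|_\infty\le24L\tau/K^2$. Then $a=a'-\gamma\nabla\Phi(x)$ lies in $\partial F(x)$ and satisfies
$$\|a\|_\infty\le\frac{25L\tau}{K^2}=\frac{25\sqrt{L\Delta_0}}{K^{3/2}}.\qquad∎$$

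### C.3 Proof of Theorem 2

Assume $x_0=0$, and let $N=K+1$. Let $S$ be the $N\times N$ shift with $Se_i=e_{i+1}$ and $Se_N=0$, and let $M=(I-S)/2$. Define
$$\Gamma=M,\quad\omega=(1,\dots,1)\quad\text{for (M)},\qquad \Gamma=MM^\top,\quad\omega=(N,N-1,\dots,1)\quad\text{for (P)}.$$
In both cases, $\Gamma$ is monotone and tridiagonal with $\|\Gamma\|\le1$. Moreover,
$$\Gamma\omega=2^{-\alpha}e_1,\qquad \Gamma^\top\mathbf 1=2^{-\alpha}e_N,\qquad\|\omega\|\le N^{\alpha-1/2}.$$
For any $v$ with $v_N=0$, taking the inner product with $\mathbf 1$ gives
$$\|\Gamma(v-\omega)\|\ge2^{-\alpha}N^{-1/2}\ge\frac{\|\omega\|}{(2N)^\alpha}.\tag{10}$$

Fix $\theta>0$ and a subspace $\mathcal E\subset\mathbb R^d$ of dimension $2N$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_N\in\mathcal E$, let
$$G(x)=LU\Gamma(U^\top x-\theta\omega),\qquad x_\star=\theta U\omega.$$
For (P), let $f$ be the quadratic with gradient $G$ and $f(0)=0$.

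We choose $U$ while the method runs. Let $x_1,\dots,x_K$ be its queries and $x_N$ its output. After seeing $x_k$, choose a unit vector $u_k\in\mathcal E$ orthogonal to $x_1,\dots,x_k$ and $u_1,\dots,u_{k-1}$. These are at most $2N-1$ constraints.

Then $U^\top x_k$ is supported on the first $k-1$ coordinates, and the answer to query $k$ depends only on $u_1,\dots,u_k$. So all answers agree with the final instance. Since $(U^\top x_N)_N=0$, inequality (10) gives
$$\|G(x_N)\|\ge\frac{L\|x_\star\|}{(2N)^\alpha},\qquad G(x_N)\in\mathcal E,\quad x_\star\in\mathcal E.\tag{11}$$

Take $\mathcal E$ to be a coordinate subspace, and choose $\theta$ so that $\|x_\star\|=R(2N)^{1/2-1/p}$. Hölder's inequality gives $\|x_\star\|_p\le R$ and $\|G(x_N)\|_q\ge(2N)^{1/q-1/2}\|G(x_N)\|$. This proves the first claim.

For (M), the linear part of $I-\frac2LG$ is $I-UU^\top+USU^\top$, which has norm at most $1$.

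For (P), we have $f(0)-f(x_\star)=L\theta^2N/8$. Choose $\theta$ so that this equals $\Delta_0$. The first inequality in (10) gives
$$\|G(x_N)\|_\infty^2\ge\frac1{2N}\cdot\frac{L^2\theta^2}{16N}=\frac{L\Delta_0}{4N^3}.\qquad∎$$

## D Omitted proofs of Section 4

**Lemma 8.** *Consider (P) or (M). Let $n\ge1$ be an integer, and let $P=-P$ be compact and convex with $w(P)\le\sqrt n$. Suppose $A$ has a zero $x_\star\in c+r(\mathbb B+P)$. Given $L$, $n$, $c$, $r$, and $P$, one can find in $Cn$ steps a point $x$ and $a\in A(x)$ with*
$$\|a\|+h_P(a)\le\frac{21Lr}{n^\alpha}.$$

*Proof.* Replacing $A$ by $r^{-1}A(c+r\,\cdot)$, we may assume $c=0$ and $r=1$. We use induction on $n$.

If $n=1$, every $v\in P$ satisfies $\sqrt{2/\pi}\,\|v\|\le w(P)\le1$, so $P\subset1.26\,\mathbb B$. By Lemma 5, one step at $0$ gives $\|a\|+h_P(a)\le4(2.26)^2L\le21L$.

Now let $n\ge2$. Set $\mu=L/n^\alpha$ and $\epsilon=1/(512\cdot21)$. With $\xi\sim\mathcal N(0,I)$, define
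$$\chi(u)=2\,\mathbb E\,h_P\big(u+\xi/\sqrt n\big),\qquad\psi=\big(\tfrac12\|\cdot\|^2+\chi\big)^*,\qquad A'=A+\mu\nabla\psi.$$
The function $\chi$ is convex and differentiable, with $\nabla\chi\in2P$, $\chi\ge2h_P$, and $\chi(0)\le2$. The function $\psi$ is convex, $1$-smooth, and coercive. Moreover, $u=\nabla\psi(x)$ if and only if $x=u+\nabla\chi(u)$.

**It suffices to solve the regularized problem.** Suppose $a'\in A'(x)$ and
$$\|a'\|+h_P(a')\le\mu.\tag{12}$$
Let $u=\nabla\psi(x)$. Since $\langle u,\nabla\chi(u)\rangle\ge\chi(u)-\chi(0)\ge2h_P(u)-2$ and $x_\star\in\mathbb B+P$,
$$\langle u,x-x_\star\rangle\ge\|u\|^2-\|u\|+h_P(u)-2.$$
On the other hand, $x-x_\star\in(\|u\|+1)\mathbb B+3P$. Monotonicity of $A$ and (12) give
$$\langle u,x-x_\star\rangle\le\frac{\langle a',x-x_\star\rangle}{\mu}\le\|u\|+3.$$
Hence $\|u\|^2+h_P(u)\le2\|u\|+5$. This implies $\|u\|\le4$ and $\|u\|+h_P(u)\le8$. So $a=a'-\mu u\in A(x)$ satisfies $\|a\|+h_P(a)\le9\mu$, as required.

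By Lemma 6, $A'$ has a zero $\hat x$. The same computation with $a'=0$ shows that $\hat x\in X:=4\mathbb B+2P$.

**Locating its solution.** Run COG on $A'$ and $X$ with constant $2L$, with $\Psi=\mu\psi$, and with $m=\epsilon/\sqrt{2n}$. Then $\Delta=\epsilon^2\mu$. Lemma 2(b) gives $N_j\le C(1+4^{-j}n)$. Since $\operatorname{diam}(X)\le C\sqrt n$, we have $J\le C(1+\log n)$. By Lemma 3, we obtain in $Cn$ steps a point $c'$ with $D_\psi(\hat x,c')\le\epsilon^2$.

Let $\hat u=\nabla\psi(\hat x)$ and $u'=\nabla\psi(c')$. By conjugate duality,
$$\tfrac12\|\hat u-u'\|^2+D_\chi(u',\hat u)=D_\psi(\hat x,c')\le\epsilon^2.$$
Define
$$Z=\{z:\langle v,z\rangle\le\epsilon^2+D_\chi(u'+v,u')\ \text{ for all }v\in\mathbb R^d\}.$$
This set is compact and convex, contains $0$, and is known to the method. The identity
$$0\le D_\chi(u'+v,\hat u)=D_\chi(u'+v,u')+D_\chi(u',\hat u)-\langle v,\nabla\chi(\hat u)-\nabla\chi(u')\rangle$$
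shows that $\nabla\chi(\hat u)-\nabla\chi(u')\in Z$. Therefore
$$\hat x\in c'+2\epsilon\mathbb B+Z.$$

We next bound the width of $Z$. Variances of independent Gaussians add, and $h_P$ is sublinear. So for $t>0$,
$$\mathbb E\,\chi(u'+t\xi)-\chi(u')\le2\Big(\sqrt{1/n+t^2}-\sqrt{1/n}\Big)w(P)\le nt^2.$$
Taking $v=t\xi$ in the definition of $Z$ and averaging gives $t\,w(Z)\le\epsilon^2+nt^2$. With $t=\epsilon/\sqrt n$, we get $w(Z)\le2\epsilon\sqrt n$.

**The recursive call.** Set
$$n'=\lceil n/2\rceil,\qquad r'=16\epsilon,\qquad P'=\frac P4+\frac{Z-Z}{16\epsilon}.$$
Then $P'$ is symmetric, $w(P')\le\sqrt n/2\le\sqrt{n'}$, and $\hat x\in c'+r'(\mathbb B+P')$. Apply the induction hypothesis to $A'$ with constant $2L$. It returns $a'\in A'(x)$ with
$$\|a'\|+h_P(a')\le4\big(\|a'\|+h_{P'}(a')\big)\le\frac{4\cdot21\cdot2L\cdot16\epsilon}{(n')^\alpha}\le512\cdot21\,\epsilon\mu=\mu.$$
This is (12). Since $n'\le2n/3$, the costs of all stages sum to at most $Cn$. ∎

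**Proof of Theorem 3.** Let $P_{\rm in}$ be the unit ball of $\|\cdot\|_{\rm in}$, and let $P_{\rm out}$ be the dual unit ball of $\|\cdot\|_{\rm out}$. Then $h_{P_{\rm out}}=\|\cdot\|_{\rm out}$ and $w(P_{\rm out})=w_{\rm out}$. Apply Lemma 8 with $n=K$ and $c=x_0$.

For the first bound, take $r=R$ and $P=\sqrt K\,P_{\rm out}/w_{\rm out}$. For the second, take
$$r=\frac{2Rw_{\rm in}}{\sqrt K},\qquad P=\frac{\sqrt K}2\left(\frac{P_{\rm in}}{w_{\rm in}}+\frac{P_{\rm out}}{w_{\rm out}}\right),$$
and use $\|a\|_{\rm out}\le2w_{\rm out}h_P(a)/\sqrt K$. ∎

**Sharpness for the spectral norm.** Let $k\le K\le k^2/2-1$. In Section C.3, choose $\mathcal E$ inside the space of $k\times k$ matrices supported on the first $\lceil(2K+2)/k\rceil$ rows. Every matrix in $\mathcal E$ has rank at most $5K/k$, so its spectral norm is at least $\sqrt{k/(5K)}$ times its Frobenius norm. Choose $\theta$ so that $\|x_\star\|=R$. Then (11) gives
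$$\|G(x_N)\|_{\rm op}\ge\sqrt{\frac{k}{5K}}\cdot\frac{LR}{(2K+2)^\alpha},$$
which matches Theorem 3 up to an absolute constant. ∎
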